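\documentclass[oneside,reqno,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\sca}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title[Logarithmic regret for online allocation]
{Logarithmic regret for online resource allocation\\
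without non-degeneracy and from demand feedback alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the online allocation of $m$ limited resources to $T$
independent requests drawn from an unknown distribution. Logarithmic regret
is known for continuous rewards under non-degeneracy or growth conditions on
the dual problem, which fail in simple assignment problems. We show that
these conditions can be dropped when the rewards are bounded convex
functions of a log-concave vector. A posted-price rule which observes only
the demanded bundles then has regret $O(m\log T)$ for bundles of bounded
size. The bound is uniform over the budgets, the number of options and the
dimension of the vector. It extends to mixed populations with a positive
no-purchase probability, for which we prove a matching lower bound
$\Omega(m\log(T/m))$.
\end{abstract}

\maketitle

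\section{Introduction}

Assigning impressions to advertisers, jobs to servers or seats to travellers
are instances of one online learning problem: requests arrive one at a time,
each can be served in several ways, and each way earns a reward and uses up
resources that are never replenished. For independent requests with an
unknown distribution, gradient descent on the prices of the resources has
regret of order $\sqrt T$ \cite{AD,BLM}. For continuous rewards the best one
can hope for is $\log T$ \cite{Lueker,Bray}. This rate has been reached by
solving an optimization problem again and again, assuming that the dual
problem is strongly convex near its solution, and most often that the set of
binding constraints is stable. These conditions depend on the budgets and on
the unknown optimal prices. They break down, or lead to very large constants,
as soon as supply matches demand exactly or some capacities are small. Their
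removal has been studied for accept/reject decisions and a known
distribution \cite{JMZ,BKK,CW}. To our knowledge it has remained open whether
logarithmic regret is possible without them for requests with several options
and correlated continuous rewards. In this work we answer this question
positively for log-concave populations, with a learner that never sees a
reward.

\subsection{Online allocation and posted prices}
A seller holds a budget $b\in\R_+^m$ and faces $T\geq2$ independent and
identically distributed requests $\xi_1,\dots,\xi_T$. A request is a finite
menu of options $(r,c)$, where $r\in[0,1]$ is a reward and $c\in\R_+^m$ is a
bundle of resources. Every menu contains the null option $(0,0)$. We denote
by $\OPT$ the largest total reward that can be obtained in hindsight, by
choosing one option per request with total consumption at most $b$. The
\emph{regret} $\Reg$ of an online policy is $\E[\OPT]$ minus the expected
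reward that it collects.

\begin{definition}[Posted-price policy]
At round $t$ the seller posts prices $p_t\in\R_+^m$. The request demands an
option $(r_t,c_t)$ which maximizes $r-\sca{p_t}{c}$, ties being broken in any
non-anticipating way. It is served if the bundle $c_t$ is still in stock. The
seller observes $c_t$ and nothing else.
\end{definition}

Some assumption on the distribution is needed. With a single resource, a
reward density that vanishes inside its support can already force polynomial
regret \cite{BKK}. Our assumption involves neither the budgets nor the
optimal prices.

\begin{definition}[Log-concave population]\label{def:lc}
A request is generated from a type $\theta$, with arbitrary law, and a latent
vector $X$ in a convex set $K_\theta\subseteq\R^d$. Its options are
$(r_{\theta,a}(X),c_{\theta,a})$, where the functions
$r_{\theta,a}:K_\theta\to[0,1]$ are convex. We say that the population is
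\emph{$(\kappa,\pi)$-log-concave} if the following holds.
\begin{itemize}
\item Given $\theta$, the law of $X$ has a density $h$ with respect to a
log-concave probability measure on $K_\theta$, and $\sup h\leq\kappa\inf h$.
\item Either there is a single type, in which case we set $\pi=1$, or, given
any $\theta$, all the rewards vanish simultaneously with probability at least
$\pi$.
\end{itemize}
\end{definition}

The basic example is \emph{capacity-constrained assignment}. There is one
type, the options are $(X_i,e_i)$ for $1\leq i\leq m$, and $X$ has any
log-concave law on $[0,1]^m$, so that $\kappa=\pi=1$. The coordinates of $X$
may be arbitrarily correlated, and $X$ may lie in a subspace. Densities
bounded above and below on a convex set are covered by taking $\kappa>1$.

\subsection{Contributions}
Our main result is a logarithmic regret bound which holds for every budget.

\begin{theoremst}[Theorem~\ref{th:main} and Proposition~\ref{prop:lower}]
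Assume that the population is $(\kappa,\pi)$-log-concave and that the bundles
are integer vectors with $\|c\|_1\leq s$. There is a posted-price policy,
depending only on $T,b,s$ and $\kappa/\pi$, such that for all $b\in\N^m$,
\begin{equation}\label{eq:intro}
\Reg\leq C\,\frac{\kappa s}{\pi}\,m\log T,
\end{equation}
where $C$ is an absolute constant. Conversely, for $\kappa=s=1$, $\pi=1/2$
and $T/m$ large enough, there is an instance on which every online policy has
regret at least $C^{-1}m\log(T/m)$, even if it knows the distribution and
sees the whole menus.
\end{theoremst}

For capacity-constrained assignment, \eqref{eq:intro} reads
$\Reg\leq Cm\log T$, and the policy has no parameter to tune.
Theorem~\ref{th:main} also covers divisible resources, and online linear
programming under a hazard rate condition. The proof has two parts. We first
show that the convexity of the dual objective dominates the variance of the
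dual losses, in every direction and at every price. We then show that this
property alone gives logarithmic regret to an online Newton method which
forgets its past at a rate set by the remaining time.

\begin{remark}[Geometric interpretation]
In the assignment problem, the prices cut the space of latent vectors into
convex cells, one per resource, and the dual objective is the Kantorovich
functional of a semi-discrete transport problem. It may be flat in some
directions, for instance when all prices are raised together and nobody
leaves. It may have kinks, for instance when two resources are perfect
substitutes. What saves the learner is that the demand has little noise in
the directions where this objective has little curvature.
\end{remark}

\subsection{Related work in learning and operations research}
With finitely many possible requests, constant regret is attainable
\cite{AG,VB}. For continuous rewards, Lueker \cite{Lueker} found the rate
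$\log T$ for one resource. Li and Ye \cite{LY} obtained $O(\log T\log\log T)$
for online linear programming with an unknown distribution, and Bray
\cite{Bray} obtained $O(\log T)$. More general models are treated in
\cite{BBP,MCTX}. These multi-resource results assume non-degeneracy and
growth of the dual objective.

Jiang, Ma and Zhang \cite{JMZ} removed non-degeneracy for accept/reject
decisions with a known distribution. They prove $O(\log^2T)$ for finitely
many bundles with reward densities bounded below on intervals, and
$O(\log T)$ under second-order growth. Chen and Wang \cite{CW} reach
$O(\log^2T)$ without a growth condition for a class of continuous
distributions, again for accept/reject decisions and a known distribution.
Our assumptions do not contain all of theirs: we do not treat several types
whose rewards are bounded away from zero.

Methods that only update prices from observed demands have weaker known
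guarantees. Under non-degeneracy or error bound conditions, Gao et
al.\ \cite{Gao} obtain $O(T^{1/3})$ and Ma, Cao, Tsang and Xia \cite{MCTX}
obtain $O(\log^2T)$. Roth, Slivkins, Ullman and Wu \cite{RSUW} learn
welfare-maximizing prices from demands at a polynomial rate.

The fact that the Hessian of the Kantorovich functional dominates a variance,
uniformly over the number and the masses of the cells, is due to M\'erigot,
Delalande and Chazal \cite{MDC}. Proofs by the Brascamp--Lieb and
Pr\'ekopa--Leindler inequalities were then given in \cite{DM,Del}. Our
Proposition~\ref{prop:variance} is a finite-difference form of this estimate
for general menus, and its proof uses the tilted measure of \cite{DM,Del}.
Log-concavity entered discrete choice theory with \cite{CN}. Our price update
is based on the online Newton step \cite{HAK}, of which a discounted version
appears in \cite{YL}. That second-order methods turn variance conditions into
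fast rates is known in stochastic online learning \cite{KGE}. The new elements
are the coupling of the discount with the remaining budget and horizon, and
the potential of \S\ref{sec:potential}.

\section{Basic properties of the allocation problem}

\subsection{Assumptions and notations}\label{sec:notations}
We first study a problem in which the budget is enforced by a penalty. Fix a
compact convex set of prices $\Lambda\subseteq\R^m$ with non-empty interior,
and a compact convex set $\Y\subseteq\R^m$ containing all the bundles. In the
\emph{penalized problem}, prices are posted in $\Lambda$, every demand is
served, and the payoff is
\begin{equation}\label{eq:payoff}
\Pi=\sum_{t=1}^Tr_t+\min_{\lambda\in\Lambda}
\Big\langle\lambda,\,b-\sum_{t=1}^Tc_t\Big\rangle .
\end{equation}
Diameters and distances are Euclidean. We set
\[
R=\max_{\lambda,\lambda'\in\Lambda,\ y,y'\in\Y}\sca{\lambda-\lambda'}{y-y'},
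\qquad H=\diam(\Lambda)\big(\diam(\Y)+\dist(b/T,\Y)\big).
\]

\begin{definition}[Dual objective]
We denote
\[
f_\lambda(\xi)=\max_{(r,c)\in\xi}\big(r-\sca{\lambda}{c}\big),\qquad
F(\lambda)=\E f_\lambda(\xi),\qquad
J(b)=\min_{\lambda\in\Lambda}\big(\sca{\lambda}{b}+TF(\lambda)\big).
\]
The functions $\lambda\mapsto f_\lambda(\xi)$ and $F$ are convex.
\end{definition}

\begin{definition}[Variance inequality]\label{def:var}
Let $B\geq R$, $B>0$. The population satisfies the \emph{variance inequality
with constant $B$} if for all $p,\lambda\in\Lambda$,
\begin{equation}\label{eq:var}
\Var(f_\lambda-f_p)\leq B\,\E[j_{p,\lambda}],\qquad\text{where }
j_{p,\lambda}=\frac{f_p+f_\lambda}{2}-f_{(p+\lambda)/2}\geq0 .
\end{equation}
\end{definition}

\subsection{Elementary properties}

\begin{proposition}\label{prop:elem}
\begin{enumerate}
\item[(i)] Any way of choosing the options, even in hindsight, satisfies
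$\E\Pi\leq J(b)$. If $\Lambda\subseteq\R^m_+$, then $\E[\OPT]\leq J(b)$.
\item[(ii)] For all $p,\lambda\in\Lambda$ there is $y\in\Y$ such that
$F(\lambda)-F(p)=-\sca{\lambda-p}{y}$. The same holds with $f_\cdot(\xi)$ in
place of $F$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $\lambda\in\Lambda$ we have
$\Pi\leq\sca{\lambda}{b}+\sum_tf_\lambda(\xi_t)$, and we take expectations.
When $\Lambda\subseteq\R_+^m$, the last term of \eqref{eq:payoff} is
non-negative for choices that respect the budget. This gives (i). Next,
$f_\lambda(\xi)-f_p(\xi)$ lies between the minimum and the maximum of
$y\mapsto-\sca{\lambda-p}{y}$ on $\Y$, and so does its expectation. As $\Y$
is convex, every intermediate value is attained.
\end{proof}

The next bound follows by placing side by side $m$ copies of the
multisecretary problem of \cite{Lueker,Bray}. A complete proof is given in
the appendix.

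\begin{proposition}[Lower bound]\label{prop:lower}
There is an absolute constant $C$ such that for $T\geq Cm$, some
$(1,1/2)$-log-concave population with bundles in $\{0,e_1,\dots,e_m\}$, and
some $b\in\N^m$, force $\Reg\geq C^{-1}m\log(T/m)$ for every online policy,
even one which knows the distribution and sees the menus.
\end{proposition}

\subsection{Two direct cases of the variance inequality}
If $F$ is $\alpha$-strongly convex on $\Lambda$, then
$\E j_{p,\lambda}\geq\alpha\|\lambda-p\|^2/8$, so that \eqref{eq:var} holds
with $B=\max(R,8\diam(\Y)^2/\alpha)$. For accept/reject decisions, a
one-dimensional computation already avoids strong convexity.

\begin{proposition}[Hazard rate]\label{prop:hazard}
Assume that $\Lambda\subseteq\R_+^m$ and that each menu is $\{(0,0),(r,c)\}$,
where $c$ has an arbitrary law. Assume that, conditionally on $c$,
\begin{equation}\label{eq:hazard}
\P(x<r\leq y)\geq\alpha\int_x^y\P(r>z)\dd z\qquad\text{for all }0\leq x\leq y.
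\end{equation}
Then \eqref{eq:var} holds with $B=\max(R,16/\alpha)$.
\end{proposition}

Condition \eqref{eq:hazard} holds for instance if, given $c$, the reward is
supported on an interval $[0,u(c)]$ and has density at least $\alpha$ there.

\begin{proof}
We condition on $c$. Let $x$ and $x+2\delta$ be the smaller and the larger of
$\sca{p}{c}$ and $\sca{\lambda}{c}$, and let $S(z)=\P(r>z)$. Since
$|f_\lambda-f_p|=\min((r-x)_+,2\delta)$ and $S$ is non-increasing,
\[
\E(f_\lambda-f_p)^2=8\int_0^{\delta}zS(x+2z)\dd z
\leq8\int_0^\delta zS(x+z)\dd z
\leq\frac8\alpha\,\E\big[(r-x)\mathbf 1_{x<r\leq x+\delta}\big].
\]
On the event $x<r\leq x+\delta$ we have $j_{p,\lambda}=(r-x)/2$. It remains
to average over $c$.
\end{proof}

\section{Logarithmic regret without non-degeneracy}

We now state the main result in full. We distinguish two kinds of resources,
and attach to each a number $L\geq1$.
\begin{itemize}
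\item \emph{Indivisible resources.} The bundles lie in $\N^m$ and satisfy
$\|c\|_1\leq s$, and $b\in\N^m$ is arbitrary. We set $L=s$.
\item \emph{Divisible resources.} The bundles lie in $[0,1]^m$, and
$b_i\geq\rho T$ for all $i$ and some $\rho\in(0,1]$. We set $L=1/\rho$.
\end{itemize}

\begin{theorem}[Regret under hard budgets]\label{th:main}
For both kinds of resources there are posted-price policies, which do not
depend on the population beyond the constants below, such that
\begin{align}
\Reg&\leq C\,\frac{\kappa L}{\pi}\,m\log T
&&\text{for $(\kappa,\pi)$-log-concave populations,}\label{eq:main1}\\
\Reg&\leq C\Big(L+\frac1\alpha\Big)m\log T
&&\text{for accept/reject requests satisfying \eqref{eq:hazard},}
\label{eq:main2}
\end{align}
where $C$ is an absolute constant.
\end{theorem}

This theorem will be derived from a bound for the penalized problem, which
uses nothing but the variance inequality. The reward
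$r_t=f_{p_t}(\xi_t)+\sca{p_t}{c_t}$ has the same expectation as
\[
\tilde r_t=F(p_t)+\sca{p_t}{c_t}.
\]
We write $\tilde\Pi$ for the payoff \eqref{eq:payoff} with $\tilde r_t$ in
place of $r_t$.

\begin{theorem}[Regret in the penalized problem]\label{th:soft}
Assume the variance inequality with constant $B$, and set
\[
\eta=\frac1{15B},\qquad\Delta=330\,B\,m\log\big(T(1+H/B)\big).
\]
The pricing rule of \S\ref{sec:rule} satisfies
\begin{equation}\label{eq:soft}
\E\exp\big(\eta(J(b)-\tilde\Pi)\big)\leq e^{\eta\Delta}.
\end{equation}
In particular, by Jensen's inequality, $\E\Pi\geq J(b)-\Delta$.
\end{theorem}

\begin{remark}[Optimality]
By Proposition~\ref{prop:lower}, the product $m\log T$ in \eqref{eq:main1}
cannot be improved when $T\geq m^2$. We do not know the optimal dependence on
$\kappa$, $\pi$ and $L$, nor whether the factor $m$ is needed for a single
type.
\end{remark}

\begin{remark}[Unbounded rewards]
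Suppose that the convex reward functions are non-negative but unbounded. Let
$M$ be the largest reward of a menu, and choose $\bar r$ with
$\E[M\mathbf 1_{M>\bar r}]\leq\bar r/T^2$. Conditioning on $M\leq\bar r$
restricts $X$ to a convex set, so that Definition~\ref{def:lc} applies after
rescaling. The event that some request has $M>\bar r$ has probability at most
$1/T$, and contributes at most $2\bar r$ to $\E[\OPT]$. Thus \eqref{eq:main1}
holds with an extra factor $\bar r$. For a fixed correlated probit model this
factor is $O(\sqrt{\log T})$, and for a fixed logit model it is $O(\log T)$.
\end{remark}

\subsection{From log-concavity to the variance inequality}
We use the Pr\'ekopa--Leindler inequality \cite{Prekopa} in the following
form. If $u_0,u_{1/2},u_1$ are non-negative measurable functions on a
Euclidean space, with $u_{1/2}(\frac{x+x'}2)^2\geq u_0(x)u_1(x')$ for all
$x,x'$, then $(\int u_{1/2})^2\geq\int u_0\int u_1$.

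\begin{proposition}\label{prop:variance}
If $\Lambda\subseteq\R_+^m$, a $(\kappa,\pi)$-log-concave population
satisfies the variance inequality with $B=36\,\kappa\max(1,R)/\pi$.
\end{proposition}

\begin{proof}
Fix $p,\lambda\in\Lambda$ and a type $\theta$, and let $M=\max(1,R)$. Let
$\nu$ be the log-concave measure of Definition~\ref{def:lc}. It has a
log-concave density on its affine hull. The function
\[
\phi_t(x)=\max_a\big(r_{\theta,a}(x)-\sca{(1-t)p+t\lambda}{c_{\theta,a}}\big)
\]
is jointly convex in $(t,x)\in[0,1]\times K_\theta$. The Pr\'ekopa--Leindler
inequality therefore gives
\begin{equation}\label{eq:PL}
\int e^{-\phi_0/M}\dd\nu\int e^{-\phi_1/M}\dd\nu
\leq\Big(\int e^{-\phi_{1/2}/M}\dd\nu\Big)^2 .
\end{equation}
Let $\nu'$ be the probability measure proportional to $e^{-\phi_{1/2}/M}\nu$,
and write
\[
v=\frac{\phi_1-\phi_0}2,\qquad j=\frac{\phi_0+\phi_1}2-\phi_{1/2}.
\]
We have $j\geq0$. Applying Proposition~\ref{prop:elem}(ii) to
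$\phi_1-\phi_{1/2}$ and to $\phi_{1/2}-\phi_0$ shows that $j\leq R/4$. Since
$\phi_0=\phi_{1/2}+j-v$ and $\phi_1=\phi_{1/2}+j+v$, inequality \eqref{eq:PL}
reads, after symmetrization in $(x,x')$,
\[
\iint e^{-(j(x)+j(x'))/M}\cosh\Big(\frac{v(x)-v(x')}M\Big)
\dd\nu'(x)\dd\nu'(x')\leq1 .
\]
We now use $\cosh z\geq1+z^2/2$. The exponential factor is at least
$e^{-1/2}$, and it is also at least $1-(j(x)+j(x'))/M$. Hence
\[
\frac{e^{-1/2}}{M^2}\Var_{\nu'}(v)\leq\frac2M\int j\dd\nu' .
\]
As the rewards lie in $[0,1]$, the oscillation of $\phi_{1/2}$ is at most
$1\leq M$. The conditional law of $X$ thus has a density $h'$ with respect to
$\nu'$ such that $\sup h'\leq e\kappa\inf h'$. From
$\Var(v\,|\,\theta)\leq(\sup h')\Var_{\nu'}(v)$ and
$(\inf h')\int j\dd\nu'\leq\E[j\,|\,\theta]$ we get
\begin{equation}\label{eq:cond}
\Var(f_\lambda-f_p\,|\,\theta)=4\Var(v\,|\,\theta)
\leq8e^{3/2}\kappa M\,\E[j\,|\,\theta]
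\leq36\,\kappa M\,\E[j_{p,\lambda}\,|\,\theta].
\end{equation}
This settles the case of a single type. With several types,
$f_\lambda=f_p=0$ whenever all the rewards vanish, because prices and bundles
are non-negative. By Cauchy--Schwarz, a random variable $V$ which vanishes
with probability at least $\pi$ satisfies $(\E V)^2\leq(1-\pi)\E V^2$, that
is $\E V^2\leq\Var(V)/\pi$. We apply this to $V=f_\lambda-f_p$ conditionally
on $\theta$, use \eqref{eq:cond}, and average over $\theta$.
\end{proof}

\subsection{The pricing rule}\label{sec:rule}
Let $n_t=T-t+1$ be the number of rounds left, and $b_t=b-\sum_{k<t}c_k$ the
budget left, whose coordinates may be negative. We start from any
$p_1\in\Lambda$ and from the matrix $A_1=B\diam(\Lambda)^{-2}I$. When
$n_t\geq7$, the rule posts $p_t$, observes $c_t$, and computes
\begin{align}
y_t&\in\argmin_{y\in\Y}\ \max_{\lambda\in\Lambda}\
\sca{p_t-\lambda}{b_t/n_t-y},\qquad g_t=y_t-c_t,\label{eq:target}\\
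A_{t+1}&=\Big(1-\frac6{n_t}\Big)A_t+\eta\,g_tg_t^\top,\label{eq:matrix}\\
p_{t+1}&=\argmin_{p\in\Lambda}\
\big\|p-(p_t-2A_{t+1}^{-1}g_t)\big\|_{A_{t+1}},\label{eq:price}
\end{align}
where $\|x\|_A^2=\sca{x}{Ax}$. The minimizer $y_t$ is chosen before $c_t$ is
seen. In the last six rounds, $p_{t+1}=p_t$ and $A_{t+1}=A_t$.

The vector $y_t$ is a target consumption. One may take $y_t=b_t/n_t$ when
this point lies in $\Y$. Otherwise \eqref{eq:target} replaces it by a point
of $\Y$, which keeps $g_t$ bounded when a resource is exhausted or in large
excess. The rule stores $O(m^2)$ numbers, and never solves a problem that
involves past requests.

\subsection{Proof of Theorem~\ref{th:soft} (Regret in the penalized problem)}
\label{sec:potential}
We need three lemmas. We denote by $\E_t$ the expectation conditionally on
the rounds before $t$, and we define for $\lambda\in\Lambda$
\begin{align*}
Z_t(\lambda)&=F(\lambda)-F(p_t)+\sca{\lambda-p_t}{c_t}, &
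q_t(\lambda)&=\|\lambda-p_t\|_{A_t}^2,\\
\Phi_t(\lambda)&=\sca{\lambda}{b_t/n_t}+F(\lambda), &
D_t(\lambda)&=\Phi_t(\lambda)-\min_\Lambda\Phi_t .
\end{align*}
The functions $q_t,\Phi_t,D_t$ and the vector $y_t$ are determined by the
rounds before $t$. By Proposition~\ref{prop:elem}(ii), $|Z_t|\leq R$. The
first lemma is the only place where the variance inequality is used. It makes
no assumption on ties.

\begin{lemma}\label{lem:moment}
For each $\lambda\in\Lambda$, the variable
$W_t(\lambda)=Z_t(\lambda)-\eta Z_t(\lambda)^2$ satisfies
$\E_te^{-\eta W_t(\lambda)}\leq1$.
\end{lemma}

\begin{proof}
We drop the index $t$, and set $w=f_\lambda-f_p+\sca{\lambda-p}{c}$. As the
demanded option is optimal at $p$, we have
$f_{\lambda'}\geq f_p-\sca{\lambda'-p}{c}$ for every $\lambda'$. Taking
$\lambda'=\lambda$ gives $w\geq0$, and taking $\lambda'=(p+\lambda)/2$ gives
$j_{p,\lambda}\leq w/2$. Also $w\leq R$, by
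Proposition~\ref{prop:elem}(ii). Since
$Z=w-\big(f_\lambda-f_p-\E(f_\lambda-f_p)\big)$, we find $\E Z=\E w$ and
\[
\E Z^2\leq2\E w^2+2\Var(f_\lambda-f_p)\leq(2R+B)\,\E w\leq3B\,\E Z .
\]
We have $|W|\leq2|Z|$ and $\eta|W|\leq1$. The bound $e^{-z}\leq1-z+z^2$,
valid for $|z|\leq1$, then yields
\[
\E e^{-\eta W}\leq1-\eta\E Z+5\eta^2\E Z^2\leq1-\eta(1-15\eta B)\E Z=1.
\qedhere
\]
\end{proof}

The second lemma shows that the target $y_t$ is a valid substitute for
$b_t/n_t$.

\begin{lemma}\label{lem:target}
The function $e_t(\lambda)=\sca{p_t-\lambda}{y_t}+F(p_t)-F(\lambda)$
satisfies $|e_t|\leq R$ and $e_t\geq-D_t$ on $\Lambda$.
\end{lemma}

\begin{proof}
The first bound follows from Proposition~\ref{prop:elem}(ii). By the minimax
theorem for bi-affine functions, and the same proposition,
\begin{align*}
\max_{\lambda\in\Lambda}\sca{p_t-\lambda}{b_t/n_t-y_t}
&=\max_{\lambda\in\Lambda}\min_{y\in\Y}\sca{p_t-\lambda}{b_t/n_t-y}\\
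&\leq\max_{\lambda\in\Lambda}\big(\Phi_t(p_t)-\Phi_t(\lambda)\big)=D_t(p_t).
\end{align*}
Therefore
$e_t(\lambda)=D_t(p_t)-D_t(\lambda)-\sca{p_t-\lambda}{b_t/n_t-y_t}
\geq-D_t(\lambda)$.
\end{proof}

From now on, integrals are taken with respect to the uniform probability
measure on $\Lambda$. The third lemma explains the discount factor in
\eqref{eq:matrix}.

\begin{lemma}\label{lem:discount}
Let $D$ be a continuous convex function on $\Lambda$ with minimum $0$, let
$q\geq0$ be continuous, and let $n\geq7$. Then
\[
\int\exp\Big(-\eta\Big[(n-3)D-\Big(1-\frac6n\Big)\frac q2\Big]\Big)
\leq2^{6m/n}\int\exp\Big(-\eta\Big[nD-\frac q2\Big]\Big).
\]
\end{lemma}

\begin{proof}
Let $I$ be the integral on the right, and let $\lambda^*$ minimize $D$. By
convexity $D(\frac{\lambda+\lambda^*}2)\leq D(\lambda)/2$. The map
$\lambda\mapsto\frac{\lambda+\lambda^*}2$ sends $\Lambda$ into itself and has
Jacobian $2^{-m}$, so that
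\[
\int e^{-\eta nD/2}\leq2^m\int e^{-\eta nD}\leq2^mI .
\]
With $\beta=6/n$, the bracket on the left of the statement equals
$(1-\beta)(nD-q/2)+\beta\,nD/2$. By H\"older's inequality, the left-hand side
is at most $I^{1-\beta}(2^mI)^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:soft}]
Let $\gamma_t=\sca{g_t}{A_{t+1}^{-1}g_t}$ if $n_t\geq7$, and $\gamma_t=0$
otherwise. For $1\leq t\leq T+1$ we introduce
\[
U_t(\lambda)=\sca{\lambda}{b_t}+n_tF(\lambda)-\frac{q_t(\lambda)}2,\qquad
I_t=\int\exp\Big(-\eta\Big[U_t+\sum_{k<t}(\tilde r_k+2\gamma_k)\Big]\Big).
\]
We will show that $I_t$ is almost a supermartingale, and then evaluate it at
both ends.

\emph{One round.} By the definitions of $\tilde r_t$ and $Z_t$,
\begin{equation}\label{eq:incr}
\tilde r_t+U_{t+1}-U_t=-Z_t+\frac{q_t-q_{t+1}}2 .
\end{equation}
In the last six rounds $q_{t+1}=q_t$, and so $I_{t+1}\leq e^{\eta R}I_t$.
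Assume now that $n=n_t\geq7$, and set
\[
Y_t(\lambda)=\sca{p_t-\lambda}{g_t}=Z_t(\lambda)+e_t(\lambda).
\]
The projection in \eqref{eq:price} does not increase the $A_{t+1}$-distance
to points of $\Lambda$. Expanding the square and using \eqref{eq:matrix}, we
get
\[
q_{t+1}\leq\Big(1-\frac6n\Big)q_t+\eta Y_t^2-4Y_t+4\gamma_t .
\]
By Lemma~\ref{lem:target} and $\eta R\leq1$,
\[
-Z_t+2Y_t-\frac\eta2Y_t^2\geq Z_t-\eta Z_t^2+2e_t-\eta e_t^2
\geq W_t+2e_t-|e_t|\geq W_t-3D_t .
\]
Inserting these two bounds in \eqref{eq:incr} gives, on all of $\Lambda$,
\[
\tilde r_t+2\gamma_t+U_{t+1}\geq W_t+U_t-3D_t+\frac3nq_t .
\]
On the right, only $W_t$ depends on round $t$. We exponentiate, integrate
over $\Lambda$, and remove $W_t$ using Fubini's theorem and
Lemma~\ref{lem:moment}. Since $U_t=n\min\Phi_t+nD_t-q_t/2$,
Lemma~\ref{lem:discount} then gives $\E_tI_{t+1}\leq2^{6m/n}I_t$. Multiplying
over the rounds,
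\begin{equation}\label{eq:super}
\E I_{T+1}\leq\exp\big(6\eta B+6m\log2\,\log T\big)\,I_1 .
\end{equation}

\emph{The sum of the $\gamma_t$.} Let $\ell=\log(T(1+H/B))$. For $n_t\geq7$,
the matrix determinant lemma and the inequality $1-z\leq-\log z$ give
\[
\eta\gamma_t=1-\frac{\det((1-6/n_t)A_t)}{\det A_{t+1}}
\leq\log\frac{\det A_{t+1}}{\det A_t}+m\log\frac{n_t}{n_t-6}.
\]
We have $\prod_{n=7}^Tn/(n-6)\leq T^6$. Moreover $\|g_t\|\leq\diam(\Y)$, so
that $A_{T+1}\preceq(1+TH^2/B^2)A_1$. Summing over $t$, we obtain the
deterministic bound
\begin{equation}\label{eq:gamma}
2\sum_t\gamma_t\leq\frac2\eta(2m\ell+6m\ell)=240\,Bm\ell .
\end{equation}

\emph{The two ends.} As $q_1\leq B$ on $\Lambda$, we have
\begin{equation}\label{eq:start}
I_1\leq\exp\big(-\eta(J(b)-B/2)\big).
\end{equation}
At the other end, $U_{T+1}(\lambda)\leq\sca{\lambda}{b_{T+1}}$, and
$\diam(\Lambda)\|b_{T+1}\|\leq TH$. Let $\lambda^\circ$ minimize
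$\sca{\cdot}{b_{T+1}}$ over $\Lambda$, and let $\tau=B/(B+TH)\geq e^{-\ell}$.
The set $(1-\tau)\lambda^\circ+\tau\Lambda$ has measure $\tau^m$, and on this
set $U_{T+1}\leq\sca{\lambda^\circ}{b_{T+1}}+B$. Hence
\begin{equation}\label{eq:end}
I_{T+1}\geq e^{-m\ell}
\exp\Big(-\eta\Big[\tilde\Pi+B+2\sum_t\gamma_t\Big]\Big).
\end{equation}
Putting together \eqref{eq:super}--\eqref{eq:end}, and using $\ell\geq\log2$,
\[
\frac1\eta\log\E e^{\eta(J(b)-\tilde\Pi)}
\leq\frac{15}2B+(90\log2+240+15)\,Bm\ell\leq330\,Bm\ell .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} (Regret under hard budgets)}
Since $\Reg\leq T$, we may assume that $m\leq T$. In both cases the policy
runs the rule of \S\ref{sec:rule} on the demanded bundles, whether they are
served or not. The sets $\Lambda\subseteq\R_+^m$ and $\Y$ chosen below
satisfy $R\leq8L$. By Propositions~\ref{prop:variance} and~\ref{prop:hazard},
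the variance inequality then holds with
\[
B=288\,\kappa L/\pi\quad\text{for \eqref{eq:main1}},\qquad
B=8L+16/\alpha\quad\text{for \eqref{eq:main2}}.
\]
It remains to prove that $\Reg=O(Bm\log T)$.

\subsubsection*{Indivisible resources}
We take $\Lambda=[0,1]^m$ and $\Y=\{y\in\R_+^m:\|y\|_1\leq s\}$, so that
$R\leq2s$. Replacing $b_i$ by $\min(b_i,sT)$ does not change the problem.
Then $H\leq3sm$, and $\Delta=O(Bm\log T)$.

The true stock at round $t$ is at least $b_t$, coordinate by coordinate. If
request $t$ is turned down, there is therefore a resource $i$ with
$c_{t,i}\geq1$ and $c_{t,i}>b_{t,i}$. By integrality, the negative part of
$b_{t,i}$ grows by at least $1$ in this round. Negative parts never decrease.
The number of requests turned down is thus at most
\[
\sum_i\max(-b_{T+1,i},0)=-\min_{\lambda\in\Lambda}\sca{\lambda}{b_{T+1}} .
\]
Each of them costs a reward of at most $1$, so the policy collects at least
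$\Pi$. Proposition~\ref{prop:elem}(i) and Theorem~\ref{th:soft} give
$\Reg\leq\Delta$.

\subsubsection*{Divisible resources}
Here we set a small reserve aside, and show that it is almost never exceeded.
We may assume that $b_i\leq T$ for all $i$. We take
$\Lambda=\{\lambda\in\R_+^m:\|\lambda\|_1\leq4/\rho\}$ and $\Y=[0,1]^m$, so
that $R\leq8/\rho$. For every budget in $[0,T]^m$ we have $H\leq B\sqrt m$,
and Theorem~\ref{th:soft} applies with $\Delta=330Bm\log(T(1+\sqrt m))$. If
$\Delta>T/2$ there is nothing to prove. Otherwise we run the rule with the
budget $b'_i=b_i-\rho\Delta\geq\rho T/2$.

Let $\lambda^*$ attain the minimum in $J(b')$. As $F\geq0$ and
$J(b')\leq TF(0)\leq T$, we have $\|\lambda^*\|_1\leq2/\rho$. Let
$V=\max_i(\sum_tc_{t,i}-b'_i)_+$ be the largest overshoot. Then
$\tilde\Pi=\sum_t\tilde r_t-4V/\rho$, while
\[
\sum_t\tilde r_t=J(b')+\Big\langle\lambda^*,\sum_tc_t-b'\Big\rangle
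-\sum_tZ_t(\lambda^*)\leq J(b')+\frac{2V}\rho-\sum_tZ_t(\lambda^*).
\]
It follows that
\begin{equation}\label{eq:overshoot}
\frac{2V}\rho\leq\big(J(b')-\tilde\Pi\big)-\sum_tZ_t(\lambda^*).
\end{equation}
By \eqref{eq:soft} and Markov's inequality, $J(b')-\tilde\Pi$ exceeds
$\Delta+\eta^{-1}\log T$ with probability at most $1/T$. Since $Z_t\geq W_t$,
Lemma~\ref{lem:moment} gives $\E\exp(-\eta\sum_tZ_t(\lambda^*))\leq1$. Hence
$-\sum_tZ_t(\lambda^*)$ exceeds $\eta^{-1}\log T$ with probability at most
$1/T$. As $2\eta^{-1}\log T\leq\Delta$, we deduce from \eqref{eq:overshoot}
that $V\leq\rho\Delta$ with probability at least $1-2/T$. On this event the
total demand is at most $b$, and every request is served.

The expected reward of the policy is therefore at least
$\E\sum_tr_t-2\geq\E\Pi-2\geq J(b')-\Delta-2$. Finally, $b'\geq(1-\Delta/T)b$
and $F\geq0$ imply $J(b')\geq(1-\Delta/T)J(b)\geq J(b)-\Delta$. With
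Proposition~\ref{prop:elem}(i), we conclude that $\Reg\leq2\Delta+2$. \qed

\section{Conclusion}
For log-concave populations, online allocation has logarithmic regret
whatever the degeneracy of its dual problem, and this regret is reached by
posting prices and watching the demand. The only property of the population
that the learner exploits is the variance inequality \eqref{eq:var}, which
ties the noise of the dual losses to their curvature.

Natural next steps are to adapt to an unknown constant $B$, to find the right
dependence on the size of the bundles, and to treat several types without a
no-purchase probability.

\appendix
\section{Proof of Proposition~\ref{prop:lower}}

We start with one resource. The following lemma is a version of the lower
bound of \cite{Lueker,Bray} which is uniform in the capacity.

\begin{lemma}\label{lem:secretary}
Suppose that $n$ independent uniform values in $[0,1]$ arrive online, and
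that at most $k$ of them can be accepted, with $n/4\leq k\leq3n/4$. Every
policy, randomized or not, has regret
$\mathcal R\geq\frac1{64}\log\frac n3-\frac3{32}$.
\end{lemma}

\begin{proof}
We may assume that the policy accepts everything once the capacity left
equals the number of values left, as this only increases its reward. When $i$
values remain, let $k_i\leq i$ be the capacity left and $x_i=k_i/i$. Let
$a_i\in\{0,1\}$ be the next decision, and $u_i$ its conditional expectation
before the value is seen. The conditional expected reward of this decision is
at most $u_i-u_i^2/2$.

The expected sum of the $k$ largest of $i$ uniform values is
$G(i,k)=k-\frac{k(k+1)}{2(i+1)}$. With $x=k/i$, a direct computation gives
\[
G(i,k)-\Big[u-\frac{u^2}2+uG(i-1,k-1)+(1-u)G(i-1,k)\Big]
=\frac{x(1-x)}{2(i+1)}+\frac{(u-x)^2}2 .
\]
Summing along the trajectory,
\begin{equation}\label{eq:sec}
\mathcal R\geq\sum_{i=1}^n\E\Big[\frac{x_i(1-x_i)}{2(i+1)}
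+\frac{(u_i-x_i)^2}2\Big].
\end{equation}
For $i\geq2$ we have $\sum_{l>i}(l-1)^{-2}\leq1/(i-1)$ and
\[
x_i-x_n=\sum_{l=i+1}^n\frac{u_l-a_l}{l-1}+\sum_{l=i+1}^n\frac{x_l-u_l}{l-1}.
\]
The first sum has orthogonal terms, and its second moment is at most
$\frac1{4(i-1)}$. By Cauchy--Schwarz and \eqref{eq:sec}, the second moment of
the other sum is at most $\frac{2\mathcal R}{i-1}$. Thus
$2\E(x_i-x_n)^2\leq(1+8\mathcal R)/(i-1)$. Since $|x_n-1/2|\leq1/4$, we also
have $x_i(1-x_i)\geq1/8-2(x_i-x_n)^2$. Returning to \eqref{eq:sec}, and using
$\sum_{i\geq2}1/(i^2-1)=3/4$,
\[
\mathcal R\geq\sum_{i=2}^n\frac1{2(i+1)}
\Big(\frac18-\frac{1+8\mathcal R}{i-1}\Big)
\geq\frac1{16}\log\frac n3-\frac38(1+8\mathcal R),
\]
which rearranges into the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\theta$ be uniform on $\{1,\dots,m\}$, let $X$ be independent and
uniform on $[-1,1]$, and let the menu be
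$\{(0,0),(\max(X,0),e_\theta)\}$. This population is $(1,1/2)$-log-concave.
Every resource has budget $k=\lfloor T/(4m)\rfloor$.

We reveal in advance all the types and all the signs of the $X_t$, which can
only help the policy. The problem then splits into $m$ problems as in
Lemma~\ref{lem:secretary}, each with non-negative regret. For each of them,
the values of the other types only act as independent randomness. The number
$N_i$ of positive values of type $i$ is binomial with mean $T/(2m)$. When
$T/m$ is large enough, Chebyshev's inequality gives $4k/3\leq N_i\leq4k$ with
probability at least $1/2$. Hence
\[
\Reg\geq\frac m2\Big(\frac1{64}\log\frac k3-\frac3{32}\Big),
\]
which is at least $C^{-1}m\log(T/m)$ when $T\geq Cm$ and $C$ is large enough.
\end{proof}

\end{document}
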